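\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\test}{\mathfrak{T}}
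\newcommand{\tr}{\operatorname{trace}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries\Large Sharp Rates for the Separation of Measure\\ under Kernel Gaussian Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel likelihood ratio of Santoro and Panaretos is a ridge-regularised relative entropy between the Gaussian embeddings of two distributions. Their $0/\infty$ law asserts that it diverges under the alternative as the ridge $\gamma$ vanishes. They left open whether it is bounded below by a diverging factor $L(\gamma)$ times a discrepancy between the distributions. We settle this question. For every universal kernel, we characterise the classes of distributions over which such a bound holds with any power $\kappa>2$ of the distance between covariance embeddings. The limiting power $\kappa=2$ is attained by the standard kernels, but not by all universal ones. For Mat\'ern and Gaussian kernels we give $L(\gamma)$ explicitly for arbitrary distributions. For regular distributions we show that its order is optimal, and for continuous positive densities we find the exact asymptotics of the likelihood ratio. Finally, with a fixed Mat\'ern kernel in dimension $d$, the permutation test attains the minimax separation rate against Sobolev alternatives of smoothness at least $d/2$.

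\medskip\noindent\textbf{MSC2020 classes:} 62G10, 62G20, 60G15, 46E22
\end{abstract}

\section{Introduction}

Suppose that independent samples are drawn from distributions $\bbP$ and $\bbQ$ on a space $\cX$, and that we must decide between
\[
H_0:\bbP=\bbQ\qquad\text{and}\qquad H_1:\bbP\neq\bbQ
\]
with no parametric model. Kernel methods do so by comparing moments of the two distributions in a reproducing kernel Hilbert space (RKHS). The Maximum Mean Discrepancy (MMD) \cite{gretton} compares first moments, and its spectrally regularised versions \cite{harchaoui,hagrass} whiten them beforehand. For these criteria the dependence of the signal on the tuning parameter is well understood, and this has led to minimax guarantees \cite{hagrass,liyuan,schrab}.

Second moments behave differently. Santoro, Waghmare and Panaretos \cite{SWP} proved that the Gaussian measures built on the covariance embeddings of two distinct non-atomic distributions are mutually singular. Santoro and Panaretos \cite{SP} based a test on the relative entropy $\test_\gamma(\bbP,\bbQ)$ between these Gaussians, regularised by a ridge $\gamma$; divergences of this type had been studied in \cite{harandi,minh}. Their main result \cite[Theorem 3.3]{SP} states that $\test_\gamma(\bbP,\bbQ)\to\infty$ as $\gamma\to0$ whenever $\bbP\ne\bbQ$.

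That statement concerns one pair at a time and gives no rate, as does its analogue for projections in \cite{SWP}. The only quantitative lower bound in \cite{SP} is of the form $\test_\gamma\ge c\rho^2$, where $\rho$ is the Hilbert--Schmidt distance between the covariance embeddings, and it does not improve as $\gamma\to0$. The resulting uniform power guarantee is therefore best when the ridge does not vanish. In \cite[Remark 3.12]{SP}, the authors ask for a lower bound by a discrepancy times a factor $L(\gamma)\to\infty$. We know of no later work that provides one.

\paragraph{Contributions.}
We first compute the limit of $\test_\gamma$ for every pair of distributions (Theorem~\ref{thm:limit}). It shows that the $0/\infty$ law holds against all $\bbP$ exactly when $\bbQ$ has at most one atom. Our main result (Theorem~\ref{thm:main}) then turns the law into a uniform inequality $\test_\gamma\ge L(\gamma)\rho^\kappa$. For every universal kernel and $\kappa>2$ we give a necessary and sufficient condition for it, and we reach the best possible power $\kappa=2$ under an assumption met by the standard kernels.

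For Mat\'ern kernels, which include the Laplacian, and for the Gaussian kernel, Theorem~\ref{thm:rates} gives $L(\gamma)$ explicitly with no assumption on either distribution. For regular $\bbQ$, including measures on manifolds and fractals in the Mat\'ern case, it has the order of the effective dimension and cannot be improved (Corollary~\ref{cor:sharp}). Theorem~\ref{thm:const} identifies the leading constant of the blow-up. Lastly, Theorem~\ref{thm:test} shows that the test of \cite{SP}, with a vanishing ridge, is minimax rate optimal.

\section{Background}

We write $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $(f\otimes g)u=\langle g,u\rangle f$. The set $\cP(\cX)$ of Borel probability measures carries the weak topology. Balls $B(x,r)$ are open, and $H^t$ is the Sobolev space of order $t$. Positive constants $c,C$ may change from line to line, and $\gamma\in(0,1]$ throughout.

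\subsection{Reproducing Kernel Hilbert Spaces}

Let $k$ be a kernel on $\cX$ with RKHS $\cH$, and let $k_x=k(x,\cdot)$.

\paragraph{Embeddings and Leverage.}
For a finite measure $\mu$, set
\[
\m_\mu=\int k_x\,d\mu(x),\qquad \bS_\mu=\int k_x\otimes k_x\,d\mu(x),\qquad \bA_\mu=\bS_\mu+\gamma\Id .
\]
Thus $\langle f,\bA_\mu f\rangle=\int f^2d\mu+\gamma\|f\|_\cH^2$. The leverage function and the effective dimension are
\begin{equation}\label{eq:lev}
\ell_\mu(x)=\langle k_x,\bA_\mu^{-1}k_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{\langle f,\bA_\mu f\rangle},
\qquad N_\mu(\gamma)=\int\ell_\mu\,d\mu=\tr(\bS_\mu\bA_\mu^{-1}).
\end{equation}
We measure discrepancy by
\[
\rho=\rho(\bbP,\bbQ)=\|\bS_\bbP-\bS_\bbQ\|_{\HS}.
\]
This is the MMD of the kernel $k^2$, and is the metric used for the separation boundary in \cite{SP}.

\paragraph{The Kernel Likelihood Ratio.}
Let $\varphi(t)=t-\log(1+t)$, with $\varphi(-1)=\infty$. Put $\bD=\bS_\bbP-\bS_\bbQ$ and $\bH=\bA_\bbQ^{-1/2}\bD\bA_\bbQ^{-1/2}$. The central and non-central criteria of \cite{SP} are
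\[
\test^0_\gamma(\bbP,\bbQ)=\tfrac12\tr\varphi(\bH),\qquad
\test_\gamma(\bbP,\bbQ)=\test^0_\gamma(\bbP,\bbQ)+\tfrac12\|\bA_\bbQ^{-1/2}(\m_\bbP-\m_\bbQ)\|_\cH^2 .
\]
Since $\bH$ is trace-class, we can also write, with Fredholm determinants,
\begin{equation}\label{eq:det}
2\test_\gamma^0=\tr\big(\bA_\bbQ^{-1}(\bA_\bbP-\bA_\bbQ)\big)-\log\det(\bA_\bbP/\gamma)+\log\det(\bA_\bbQ/\gamma).
\end{equation}

\paragraph{Mat\'ern and Gaussian Kernels.}
Let $\cX\subset\bbR^d$ be compact. We take unit bandwidth, which amounts to rescaling $\cX$. The quantities above are unchanged if computed in the RKHS over all of $\bbR^d$, and we do so for these two kernels.

The \emph{Mat\'ern kernel} of order $\nu>0$ is $\Psi(x-y)$, where $\widehat\Psi(\xi)=\int\Psi(x)e^{-i\xi\cdot x}dx=c_\nu(1+|\xi|^2)^{-s}$, $s=\nu+d/2$ and $\Psi(0)=1$. The Laplacian kernel is the case $\nu=1/2$. Its RKHS is $H^s(\bbR^d)$, and $\|fg\|_\cH\le C\|f\|_\cH\|g\|_\cH$ because $s>d/2$. We set $\theta=d/(2s)$.

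The \emph{Gaussian kernel} is $e^{-|x-y|^2/2}$. Its RKHS has the orthonormal basis $w(x)x^\alpha/\sqrt{\alpha!}$, where $w(x)=e^{-|x|^2/2}$ and $\alpha$ ranges over multi-indices \cite[Section 4.4]{SC}. Let $\Pi_J$ be the projection onto the basis elements of degree at most $J$, whose rank is $\binom{J+d}{d}\sim J^d/d!$. Then
\begin{equation}\label{eq:tail}
\sup_{x\in\cX}\|(\Id-\Pi_J)k_x\|_\cH^2=\sup_{x\in\cX}e^{-|x|^2}\sum_{i>J}\frac{|x|^{2i}}{i!}\le\frac{e^{CJ}}{J!}.
\end{equation}
For small $\gamma$ we set $h_\gamma=\log\log(1/\gamma)/\log(1/\gamma)$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
J!\,e^{O(J)}=\gamma^{-t+o(1)}\qquad\text{if }J\sim t/h_\gamma\text{ as }\gamma\to0,\text{ with }t>0\text{ fixed}.
\end{equation}

\section{Quantitative Separation of Measure}

Our standing assumptions are:
\begin{itemize}
\item[\textbf{(A0)}] $\cX$ is a compact metric space with at least two points.
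\item[\textbf{(A1)}] $k$ is continuous, $\cH$ is dense in $C(\cX)$, and $k(x,x)\le1$.
\end{itemize}
The last condition is a normalisation, since multiplying $k$ and $\gamma$ by the same constant leaves $\test_\gamma$ unchanged. Under these assumptions $\rho$ is a weakly continuous metric, bounded by $\sqrt2$.

We begin with the limit for a fixed pair.

\begin{theorem}[Exact limit]\label{thm:limit}
Let $\bbP,\bbQ\in\cP(\cX)$. If the signed measure $\bbP-\bbQ$ is carried by the atoms of $\bbQ$, then
\[
\lim_{\gamma\to0}\test_\gamma(\bbP,\bbQ)=\frac12\sum_{x:\,\bbQ\{x\}>0}\Big(\varphi(u(x))+\bbQ\{x\}u(x)^2\Big),\qquad u(x)=\frac{\bbP\{x\}}{\bbQ\{x\}}-1 .
\]
Otherwise the limit is $\infty$. The same holds for $\test^0_\gamma$, with the terms $\bbQ\{x\}u(x)^2$ removed.
\end{theorem}

\begin{remark}\label{rem:atoms}
A nonzero signed measure of total mass zero cannot be carried by one point. So if $\bbQ$ has at most one atom, the limit is infinite for every $\bbP\neq\bbQ$. If $\bbQ$ has two atoms, moving part of the mass of one to the other gives a finite limit. Thus \cite[Theorem 3.3]{SP} needs a restriction on atoms, such as the non-atomicity assumed in the current version of \cite{SWP}.
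\end{remark}

We now ask for uniformity. Given $\kappa>0$ and a non-empty class $\cC\subset\cP(\cX)$ with weak closure $\overline\cC$, say that $\cC$ has property $(U_\kappa)$ if there is a function $L$, with $L(\gamma)\to\infty$ as $\gamma\to0$, such that
\[
\test_\gamma(\bbP,\bbQ)\ \ge\ L(\gamma)\,\rho(\bbP,\bbQ)^\kappa\qquad\text{for all }\bbQ\in\cC,\ \bbP\in\cP(\cX),\ \gamma\in(0,1].
\]
No restriction is placed on $\bbP$. For $\kappa=2$ we will use one more assumption:
\begin{itemize}
\item[\textbf{(A2)}] $\cH\supset w\cA$ for some nowhere vanishing $w\in C(\cX)$ and some algebra $\cA\subset C(\cX)$ that contains the constants and separates points.
\end{itemize}
This is the usual Stone--Weierstrass route to universality. With $\cA$ the polynomials, it holds for every translation-invariant kernel on $\bbR^d$ whose spectral density is bounded below near the origin: take $\widehat w$ to be a smooth, even, non-negative bump with small support. It thus covers the Mat\'ern and Gaussian kernels. In the Mat\'ern case the RKHS over $\cX$ also contains the constants.

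\begin{theorem}[Uniform $0/\infty$ law]\label{thm:main}
Assume \textnormal{(A0)} and \textnormal{(A1)}.
\begin{enumerate}
\item Let $\kappa>2$. Then $\cC$ has $(U_\kappa)$ if and only if every measure in $\overline\cC$ has at most one atom.
\item Assume also \textnormal{(A2)}. If every measure in $\overline\cC$ is non-atomic, then $\cC$ has $(U_2)$. If $\cH$ contains the constants, then $\cC$ has $(U_2)$ if and only if every measure in $\overline\cC$ has at most one atom.
\item No class has $(U_\kappa)$ with $\kappa<2$. Moreover, there is a kernel on $[0,1]$ satisfying \textnormal{(A1)} for which $(U_2)$ fails when $\cC$ consists of the uniform distribution alone.
\end{enumerate}
The same statements hold for $\test_\gamma^0$.
\end{theorem}

For example, $\cC$ may be a single non-atomic distribution, or the set of all distributions whose density with respect to a given non-atomic probability measure is at most a given constant.

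\subsection{The Rate of Divergence}

For the kernels used in practice, $L(\gamma)$ can be read off the concentration function
\[
\omega_\bbQ(h)=\sup_{x\in\bbR^d}\bbQ(B(x,h)).
\]

\begin{theorem}[Explicit rates]\label{thm:rates}
Let $\cX\subset\bbR^d$. There are $c,\gamma_0>0$, depending only on $k$ and $\cX$, such that the following hold for all $\bbP,\bbQ\in\cP(\cX)$ and $\gamma\le\gamma_0$.
\begin{enumerate}
\item For the Mat\'ern kernel of order $\nu$ and every $h\in(0,1]$,
\[
\test_\gamma(\bbP,\bbQ)\ge\test^0_\gamma(\bbP,\bbQ)\ge\frac{c\,\rho(\bbP,\bbQ)^2}{\omega_\bbQ(h)+\gamma h^{-2\nu}} .
\]
\item For the Gaussian kernel,
\[
\test_\gamma(\bbP,\bbQ)\ge\test^0_\gamma(\bbP,\bbQ)\ge\frac{c\,\rho(\bbP,\bbQ)^2}{\omega_\bbQ(h_\gamma)} .
\]
\end{enumerate}
\end{theorem}

To assess these bounds, let $L_\bbQ(\gamma)=\inf_{\bbP\ne\bbQ}\test_\gamma(\bbP,\bbQ)/\rho(\bbP,\bbQ)^2$ be the best possible factor. Call $\bbQ$ \emph{$a$-regular} if $\bbQ(B(x,h))\asymp h^a$ uniformly over $x$ in its support and $h\le1$. Examples are the uniform law on a compact $a$-dimensional submanifold and the Cantor distribution.

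\begin{corollary}[Optimality]\label{cor:sharp}
As $\gamma\to0$,
\[
L_\bbQ(\gamma)\asymp N_\bbQ(\gamma)\asymp
\begin{cases}
\gamma^{-a/(a+2\nu)}&\text{if $k$ is Mat\'ern and $\bbQ$ is $a$-regular, $a>0$},\\[2pt]
\Big(\dfrac{\log(1/\gamma)}{\log\log(1/\gamma)}\Big)^{d}&\text{if $k$ is Gaussian and $\bbQ$ has a bounded Lebesgue density}.
\end{cases}
\]
In both cases $\test_\gamma(\bbP,\bbQ)\asymp N_\bbQ(\gamma)$ for each $\bbP\ne\bbQ$ with $\bbP\ll\bbQ$ and $\log(d\bbP/d\bbQ)$ bounded.
\end{corollary}

The Mat\'ern exponent depends on the intrinsic dimension $a$ and not on the ambient dimension. For continuous densities we can also find the constant. A \emph{convex body} is a compact convex set with non-empty interior. We denote by $\mu_{\rm eq}$ its equilibrium probability measure in the sense of pluripotential theory \cite{BBW}; on an interval this is the arcsine law.

\begin{theorem}[Exact asymptotics]\label{thm:const}
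Let $\bbP,\bbQ$ have continuous positive densities $p,q$ on a convex body $\cX\subset\bbR^d$.
\begin{enumerate}
\item For the Mat\'ern kernel with $s\ge1$, and $C_\nu=(2\pi)^{-d}\int_{\bbR^d}(1+|\xi|^{2s}/c_\nu)^{-1}d\xi$,
\[
\lim_{\gamma\to0}\gamma^{\theta}\,\test_\gamma(\bbP,\bbQ)=\frac{C_\nu}{2\theta}\int_\cX\big(\theta pq^{\theta-1}+(1-\theta)q^\theta-p^\theta\big)dx .
\]
\item For the Gaussian kernel,
\[
\lim_{\gamma\to0}h_\gamma^{d}\,\test_\gamma(\bbP,\bbQ)=\frac1{2\,d!}\int_\cX\Big(\frac pq-1-\log\frac pq\Big)d\mu_{\rm eq}.
\]
\end{enumerate}
\end{theorem}

The first limit is a multiple of the beta-divergence of order $\theta$, and the second is an Itakura--Saito divergence. The proof builds on the Christoffel function asymptotics of Pauwels, Bach and Vert \cite{PBV} and of Berman, Boucksom and Witt Nystr\"om \cite{BBW}.

\subsection{Theoretical Guarantees for the Test}

Let $\bbP_n,\bbQ_n$ be the empirical measures of two independent i.i.d.\ samples of size $n$. Let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of the statistic over all permutations of the pooled sample. The test of \cite{SP} rejects when $\test_\gamma(\bbP_n,\bbQ_n)>\hat q_{1-\alpha}$, and has level $\alpha$ by exchangeability. We assume:
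\begin{itemize}
\item[\textbf{(A3)}] $\cX\subset\bbR^d$ is a convex body, $k$ is a Mat\'ern kernel, and $\bbP,\bbQ$ have densities $p,q$ on $\cX$ with values in $[b^{-1},b]$.
\end{itemize}

\begin{theorem}[Separation boundary]\label{thm:test}
Fix $\beta\ge d/2$, $R>0$, $b>1$ and $\alpha,\delta\in(0,1)$, and take $\gamma=n^{-4s/(4\beta+d)}$. There are $C_*$ and $n_0$ such that, for $n\ge n_0$, the test has power at least $1-\delta$ against every pair satisfying \textnormal{(A3)} with
\[
\|p-q\|_{H^\beta(\cX)}\le R\qquad\text{and}\qquad\|p-q\|_{L^2(\cX)}\ge C_*\,n^{-2\beta/(4\beta+d)} .
\]
The same holds for the test based on $\test_\gamma^0$.
\end{theorem}

\begin{remark}
This is the minimax rate: the classical lower bound \cite{ingster,liyuan} perturbs the uniform density, and so applies when that density lies strictly between $b^{-1}$ and $b$. MMD tests attain the rate by shrinking the bandwidth \cite{liyuan,schrab}, whereas here the kernel is fixed. The guarantee of \cite[Theorem 3.11]{SP} needs no assumption on densities, but it uses a deterministic threshold and requires $\rho$ to be of larger order than $n^{-1/4}$. We make no claim for $\beta<d/2$, or about adaptation to $\beta$.
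\end{remark}

\appendix
\section{Proofs}

\subsection*{Proofs of main results}

Since $\test^0_\gamma\le\test_\gamma$, we prove lower bounds for $\test_\gamma^0$ and upper bounds for $\test_\gamma$. The lemmas we use are proved under ``Auxiliary results''.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:basic}(2), $T=\lim_{\gamma\to0}2\test^0_\gamma$ exists in $[0,\infty]$. If $f_1,\dots,f_J\in\cH$ are orthonormal for $\langle\cdot,\bA_\bbQ\cdot\rangle$, then the vectors $e_j=\bA_\bbQ^{1/2}f_j$ are orthonormal in $\cH$. As $\varphi$ is convex and non-negative,
\[
2\test^0_\gamma\ge\sum_j\varphi(\langle e_j,\bH e_j\rangle)=\sum_j\varphi\Big(\int f_j^2\,d(\bbP-\bbQ)\Big).
\]
Now take $f_j\in\cH$ orthonormal in $L^2(\bbQ)$. Gram--Schmidt orthonormalisation for $\langle\cdot,\bA_\bbQ\cdot\rangle$ changes them by $o(1)$ as $\gamma\to0$. Since $\varphi:[-1,\infty)\to[0,\infty]$ is continuous,
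\begin{equation}\label{eq:finite}
T\ge\sum_j\varphi\Big(\int f_j^2\,d\bbP-1\Big).
\end{equation}
By density of $\cH$ in $L^2(\bbP+\bbQ)$ and Gram--Schmidt again, \eqref{eq:finite} holds for all bounded Borel $f_j$ that are orthonormal in $L^2(\bbQ)$.

If $\bbQ(F)=0<\bbP(F)$ for some $F$, take $f_1=1+t1_F$ and let $t\to\infty$ to get $T=\infty$. Otherwise $d\bbP=(1+u)d\bbQ$, and normalised indicators give
\[
T\ge\sum_j\varphi\big(\bbP(F_j)/\bbQ(F_j)-1\big)
\]
for all disjoint sets $F_j$ of positive $\bbQ$-measure. If $\bbP-\bbQ$ is not carried by the atoms of $\bbQ$, there are $\eps>0$ and a set of positive measure, containing no atom, on which $u\ge\eps$ throughout or $u\le-\eps$ throughout. This set can be split into arbitrarily many $F_j$, so $T=\infty$.

In the remaining case, taking the atoms as the $F_j$ gives $T\ge\sum_x\varphi(u(x))$. By \eqref{eq:lev}, $\bbQ\{x\}\ell_\bbQ(x)\le1$. Lemma~\ref{lem:basic}(3) then gives the reverse inequality, as well as the limit of the mean term.
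\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity in 1 and 2.} Suppose that $\bbQ_j\in\cC$ converge to a measure $\bbQ$ with two atoms. By Remark~\ref{rem:atoms} and monotonicity in $\gamma$, some $\bbP\ne\bbQ$ has $\sup_\gamma\test_\gamma(\bbP,\bbQ)<\infty$. By weak continuity, the inequality in $(U_\kappa)$ passes from $(\bbP,\bbQ_j)$ to $(\bbP,\bbQ)$. This forces $L$ to be bounded.

\medskip\emph{Sufficiency in 1.} For $\Delta>0$, the set $\{(\bbP,\bbQ):\bbQ\in\overline\cC,\ \rho\ge\Delta\}$ is compact. On it, the continuous functions $\test^0_\gamma$ increase pointwise to $\infty$ by Theorem~\ref{thm:limit}. By Dini's argument their infimum $M_\Delta(\gamma)$ tends to $\infty$. For pairs with $\rho<\Delta$ we use $\test_\gamma^0\ge\rho^2/16$ from Lemma~\ref{lem:basic}(2). Hence
\[
\inf_{\bbQ\in\cC,\ \bbP\ne\bbQ}\frac{\test^0_\gamma}{\rho^\kappa}\ge\min\Big\{2^{-\kappa/2}M_\Delta(\gamma),\ \frac{\Delta^{2-\kappa}}{16}\Big\}.
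\]
Let $\gamma\to0$ and then $\Delta\to0$.

\medskip\emph{Sufficiency in 2.} The argument of \cite{SWP} rests on the non-compactness of multiplication operators. We need a version of this for limits of normalised differences, which need not come from measures.

If the claim fails, there are $\gamma_j\to0$, $\bbQ_j\in\cC$ and $\bbP_j\ne\bbQ_j$ with $\tr\varphi(\bH_j)\le C\rho_j^2\le2C$. Here the index $j$ marks the objects attached to $(\bbP_j,\bbQ_j,\gamma_j)$, and $\bA_j=\bS_{\bbQ_j}+\gamma_j\Id$. The eigenvalues of all the $\bH_j$ then lie in a bounded interval, on which $\varphi(t)\ge ct^2$. So $\bH_j/\rho_j$ is bounded in Hilbert--Schmidt norm. Along a subsequence, $\bbQ_j\to\bbQ\in\overline\cC$, and $\bH_j/\rho_j$ converges weakly to a Hilbert--Schmidt operator $\bH_\infty$.

We have $\bA_j^{1/2}\to\bS_\bbQ^{1/2}$ in operator norm, and the map $\bB\mapsto\bS_\bbQ^{1/2}\bB\bS_\bbQ^{1/2}$ is compact on the Hilbert--Schmidt class. Therefore
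\[
\bD_j/\rho_j=\bA_j^{1/2}(\bH_j/\rho_j)\bA_j^{1/2}\longrightarrow\bG:=\bS_\bbQ^{1/2}\bH_\infty\bS_\bbQ^{1/2}
\]
in Hilbert--Schmidt norm. In particular $\|\bG\|_{\HS}=1$. The map $f\mapsto\bS_\bbQ^{1/2}f$ extends to an isometry from $L^2(\bbQ)$ into $\cH$, so there is $\eta\in L^2(\bbQ\otimes\bbQ)$ with
\[
\langle f,\bG g\rangle=\iint\eta(x,y)f(x)g(y)\,d\bbQ(x)\,d\bbQ(y),\qquad f,g\in\cH .
\]
For $e\in\cA$ and $f,g\in w\cA$, both $\langle ef,\bD_jg\rangle$ and $\langle f,\bD_j(eg)\rangle$ equal $\int efg\,d(\bbP_j-\bbQ_j)$. Hence $\langle ef,\bG g\rangle=\langle f,\bG(eg)\rangle$. As $w\cA$ is dense in $L^2(\bbQ)$, this means that $(e(x)-e(y))\eta(x,y)=0$ almost everywhere. A countable dense subset of $\cA$ separates points, so $\eta=0$ almost everywhere off the diagonal.

If $\bbQ$ is non-atomic, the diagonal is a null set and $\bG=0$. If $\bbQ$ has a single atom $x$ and $1\in\cH$, then $\bG=t\,k_x\otimes k_x$, with $t=\langle1,\bG1\rangle=\lim_j\langle1,\bD_j1\rangle/\rho_j=0$. Either conclusion contradicts $\|\bG\|_{\HS}=1$.

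\medskip\emph{Part 3.} Let $\mu\neq0$ be a signed measure such that $\bbQ+t\mu\in\cP(\cX)$ for small $t>0$. Then $\rho(\bbQ+t\mu,\bbQ)=t\|\bS_\mu\|_{\HS}$, while
\begin{equation}\label{eq:local}
\lim_{t\to0}t^{-2}\test_\gamma(\bbQ+t\mu,\bbQ)=\tfrac14\|\bA_\bbQ^{-1/2}\bS_\mu\bA_\bbQ^{-1/2}\|_{\HS}^2+\tfrac12\|\bA_\bbQ^{-1/2}\m_\mu\|_\cH^2 .
\end{equation}
This rules out $\kappa<2$.

For the last claim, let $\bbQ$ be uniform on $[0,1]$, and let $e_j(x)=\exp(-3^{-j}x)$ for $j\ge1$. The exponentials $1$, $e_i$ and $e_ie_j$ ($i\le j$) have distinct exponents, so they are linearly independent. For each $J$ we can thus find a continuous $u_J$ with
\[
\int u_J=0,\qquad\int e_iu_J=0,\qquad\int e_ie_ju_J=\int e_i\int e_j\qquad(i,j\le J).
\]
Define $k(x,y)=\sum_j\lambda_je_j(x)e_j(y)$, where $\lambda_j=2^{-j}/\max_{J\le j}(1+\|u_J\|_\infty)^2$. Every $e_j$ lies in $\cH$. A signed measure annihilating all of them has an entire Laplace transform whose zeros accumulate, and so is zero. Hence (A1) holds.

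Let $d\mu_J=u_Jdx$. Expanding $k$ gives
\[
\|\m_{\mu_J}\|_\cH^2=\sum_i\lambda_i\Big(\int e_iu_J\Big)^2\le2^{-J},
\]
\[
\|\bS_{\mu_J}-\m_\bbQ\otimes\m_\bbQ\|_{\HS}^2=\sum_{i,j}\lambda_i\lambda_j\Big(\int e_ie_ju_J-\int e_i\int e_j\Big)^2\le2^{1-J}.
\]
Also $\m_\bbQ\neq0$, and $\|\bA_\bbQ^{-1/2}\m_\bbQ\|_\cH\le1$ because $\m_\bbQ\otimes\m_\bbQ\preceq\bS_\bbQ$. Apply \eqref{eq:local} to $\mu_J$ and let $J\to\infty$. We obtain $\inf_{\bbP\ne\bbQ}\test_\gamma/\rho^2\le1/(4\|\m_\bbQ\|_\cH^4)$ for every $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\bbP\ne\bbQ$ and write $\bA=\bA_\bbQ$. In each case we construct an operator $\bW$ to which Lemma~\ref{lem:witness} applies. Since
\[
\tr(\bW\bD)=\int\langle k_x,\bW k_x\rangle\,d(\bbP-\bbQ)(x),
\]
only the diagonal of $(x,y)\mapsto\langle k_x,\bW k_y\rangle$ contributes to the signal. We make $\bW$ small by concentrating this function near the diagonal.

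\medskip\emph{Mat\'ern kernel: a partition of unity.} Let $\eps=\omega_\bbQ(h)+\gamma h^{-2\nu}$. We use a Whitney-type covering adapted to $\bbQ$, an idea that goes back to the partitions of Birman and Solomyak \cite{BS}. For $x\in\bbR^d$ set
\[
r(x)=\sup\{r\le1:\bbQ(B(x,r))\le\eps\}.
\]
This function is $1$-Lipschitz, takes values in $[h,1]$, and satisfies $\bbQ(B(x,r(x)))\le\eps$. Choose a maximal family of points $x_j\in\cX$ for which the balls $B(x_j,r_j/20)$ are disjoint, where $r_j=r(x_j)$. The family is finite. By maximality, each $x\in\cX$ has $|x-x_j|<(r(x)+r_j)/20$ for some $j$, and then $|x-x_j|<r_j/4$. On $B_j=B(x_j,r_j/2)$ we have $r(x)/r_j\in[1/2,3/2]$. Comparing volumes, no point lies in more than $C$ of the $B_j$.

Fix a smooth $\psi$ supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/4)$. Fix a smooth $\eta$ on $\bbR$ with $\eta(t)=t^{-1/2}$ for $t\ge1$. Put $\psi_j(x)=\psi((x-x_j)/r_j)$ and $\chi_j=\psi_j\,\eta(\sum_i\psi_i^2)$. Then $\chi_j$ is supported in $B_j$, and $\sum_j\chi_j^2=1$ on $\cX$. Overlapping balls have comparable radii, so $|\partial^\alpha\chi_j|\le C_\alpha r_j^{-|\alpha|}$. By bounded overlap,
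\[
\Big\|\sum_jt_j\chi_j\Big\|_{H^m}^2\le C_m\sum_jt_j^2r_j^{d-2m}
\]
for all real $t_j$ and integers $m\ge0$. Interpolation between the weighted $\ell^2$ spaces extends this to $m=s$. Thus $f=\sum_jt_j\chi_j$ satisfies
\begin{equation}\label{eq:frame}
\langle f,\bA f\rangle\le C\sum_jt_j^2a_j,\qquad\text{where } a_j=\bbQ(B_j)+\gamma r_j^{-2\nu}\le2\eps .
\end{equation}

We claim that $\sum_ja_j\le C$. Bounded overlap gives $\sum_j\bbQ(B_j)\le C$, and at most $C$ indices have $r_j=1$. If $r_j<1$, then $\bbQ(B(x_j,2r_j))>\eps$. For fixed $i\ge0$, the balls $B(x_j,2r_j)$ with $r_j\in[2^ih,2^{i+1}h)$ have bounded overlap, so at most $C/\eps$ of them have $r_j<1$. Consequently
\[
\sum_{j:\,r_j<1}\gamma r_j^{-2\nu}\le\frac{C\gamma h^{-2\nu}}{\eps}\sum_{i\ge0}4^{-i\nu}\le C,
\]
which proves the claim. By \eqref{eq:frame}, the non-negative operator $\mathbf R=\bA^{1/2}(\sum_j\chi_j\otimes\chi_j)\bA^{1/2}$ has $\|\mathbf R\|_{\op}\le C\eps$ and $\tr\mathbf R\le C$. Hence $\|\mathbf R\|_{\HS}^2\le C\eps$.

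\medskip\emph{Mat\'ern kernel: conclusion.} In the integral defining $(\widehat\Psi*\widehat\Psi)(\xi)$, one of the two arguments has norm at least $|\xi|/2$. So $\widehat\Psi*\widehat\Psi\le C\widehat\Psi$, and the Fourier representation of the MMD gives $\rho\le C\|\m_\bbP-\m_\bbQ\|_\cH$. The function $g=\rho\,(\m_\bbP-\m_\bbQ)/\|\m_\bbP-\m_\bbQ\|_\cH^2$ therefore satisfies $\|g\|_\infty\le\|g\|_\cH\le C$ and $\int g\,d(\bbP-\bbQ)=\rho$.

Let $\mathbf M_g$ be multiplication by $g$, and let $\bW=\mathbf M_g\sum_j\chi_j\otimes\chi_j$. Then $\langle k_x,\bW k_x\rangle=g(x)$ on $\cX$, so $\tr(\bW\bD)=\rho$. Since $\cH$ is an algebra, $\langle gf,\bA(gf)\rangle\le C\langle f,\bA f\rangle$, that is, $\|\bA^{1/2}\mathbf M_g\bA^{-1/2}\|_{\op}\le C$. Finally,
\[
\bA^{1/2}\bW\bA^{1/2}=(\bA^{1/2}\mathbf M_g\bA^{-1/2})\,\mathbf R,
\]
so Lemma~\ref{lem:witness} applies with $C\eps$ in place of $\eps$.

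\medskip\emph{Gaussian kernel.} Let $\eps=\omega_\bbQ(h_\gamma)$. Covering by balls of radius $h_\gamma$ shows that
\begin{equation}\label{eq:cover}
\eps\ge ch_\gamma^d,\qquad\bbQ(B(x,2^ih_\gamma))\le C2^{id}\eps\quad(i\ge0).
\end{equation}
Choose an odd integer $J\sim1/(5(d+2)h_\gamma)$. With $r_0=\operatorname{diam}\cX$, consider the Jackson-type kernel
\[
\zeta(z)=\Big(\frac{\sin(J\arcsin(|z|/r_0))}{J|z|/r_0}\Big)^{d+1},\qquad|z|\le r_0 .
\]
Up to sign, $\sin(J\arcsin t)$ is the $J$th Chebyshev polynomial. It is odd, and its coefficients have $\ell^1$ norm at most $3^J$. So $\zeta$ is a polynomial in $z$ of degree at most $(d+1)J$, whose coefficients have $\ell^1$ norm at most $e^{CJ}$. Also $\zeta(0)=1$ and $|\zeta(z)|\le\min\{1,C(h_\gamma/|z|)^{d+1}\}$. Summing over dyadic shells with \eqref{eq:cover},
\begin{equation}\label{eq:schur}
\sup_{x\in\cX}\int|\zeta(x-y)|\,d\bbQ(y)\le C\eps .
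\end{equation}

Let $\bG=\bD/\rho$, $\bG_0=\Pi_J\bG\Pi_J$ and $F(x,y)=\langle k_x,\bG_0k_y\rangle\,\zeta(x-y)$. Then $F$ is $w(x)w(y)$ times a polynomial of degree at most $(d+2)J$ in each of $x$ and $y$, whose coefficients have $\ell^1$ norm at most $e^{CJ}$. Reading it in the orthonormal basis, $F(x,y)=\langle k_x,\bW_0k_y\rangle$, where by \eqref{eq:stirling}, for small $\gamma$,
\[
\|\bW_0\|_{\HS}\le e^{CJ}((d+2)J)!\le\gamma^{-1/4}.
\]
Put $\bW=\bW_0+\bG-\bG_0$. As $\zeta(0)=1$, we have $\tr(\bW\bD)=\tr(\bG\bD)=\rho$.

The operator $\bS_\bbQ^{1/2}\bW_0\bS_\bbQ^{1/2}$ has the same nonzero singular values as the integral operator with kernel $F$ on $L^2(\bbQ)$. Since $|F(x,y)|\le|\zeta(x-y)|\le1$, \eqref{eq:schur} and Schur's test bound both its operator norm and its squared Hilbert--Schmidt norm by $C\eps$.

It remains to compare this operator with $\bA^{1/2}\bW\bA^{1/2}$. We have $\|\bA\|_{\op}\le2$ and $\|\bA^{1/2}-\bS_\bbQ^{1/2}\|_{\op}\le\sqrt\gamma$. Moreover $\bG-\bG_0=(\Id-\Pi_J)\bG+\Pi_J\bG(\Id-\Pi_J)$, and $\|\bA^{1/2}(\Id-\Pi_J)\|_{\op}^2\le e^{CJ}/J!+\gamma$ by \eqref{eq:tail}. Therefore, by \eqref{eq:stirling} and \eqref{eq:cover},
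\[
\|\bA^{1/2}\bW\bA^{1/2}-\bS_\bbQ^{1/2}\bW_0\bS_\bbQ^{1/2}\|_{\HS}\le C\gamma^{1/4}+C\big(e^{CJ}/J!+\gamma\big)^{1/2}\le C\gamma^c\le C\eps .
\]
Since $\eps\le1$, Lemma~\ref{lem:witness} again applies with $C\eps$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:rates}, with $h=\gamma^{1/(a+2\nu)}$ in the Mat\'ern case, bounds $L_\bbQ(\gamma)$ below by a multiple of the stated rate. Lemma~\ref{lem:dim} bounds $N_\bbQ(\gamma)$ above by a multiple of the same rate. Measures $\bbP$ as in the statement exist, and for each of them Lemma~\ref{lem:basic}(3) gives
\[
L_\bbQ(\gamma)\rho^2\le\test_\gamma(\bbP,\bbQ)\le C(N_\bbQ(\gamma)+1).
\]
All these quantities are thus of the same order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The mean term is bounded by Lemma~\ref{lem:basic}(3). It suffices to pass to the limit in the second formula of Lemma~\ref{lem:basic}(1).

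\medskip\emph{Mat\'ern kernel.} By \cite[Corollary 1]{PBV}, if $\mu$ has a bounded density $v$ on $\bbR^d$, then $\gamma^\theta\ell_\mu(x)\to C_\nu v(x)^{\theta-1}$ at every continuity point with $v(x)>0$. This applies to each $\bbQ_t=\bbQ+t(\bbP-\bbQ)$ on the interior of $\cX$. Lemma~\ref{lem:dim}(3) justifies dominated convergence, so
\[
2\gamma^\theta\test^0_\gamma\to C_\nu\int_\cX\int_0^1(p-q)\big(q^{\theta-1}-(q+t(p-q))^{\theta-1}\big)\,dt\,dx .
\]
Integrating in $t$ gives the claim.

\medskip\emph{Gaussian kernel.} Let $\mu$ have a continuous positive density on $\cX$, and let
\[
K_J(x)=\sup\Big\{f(x)^2: f=\Pi_Jf,\ \int f^2d\mu\le1\Big\}.
\]
This is $w^2$ times the Christoffel--Darboux function of degree $J$ of the measure $w^2\mu$. Theorem B of \cite{BBW} states that a measure, weighted by its Christoffel--Darboux function and normalised, converges weakly to $\mu_{\rm eq}$ if it has the Bernstein--Markov property. That property asks that the ratio of the supremum norm to the $L^2$ norm, over polynomials of degree at most $J$, be $e^{o(J)}$. It holds here: by Markov's inequality on a convex body, such a polynomial stays above half its maximal modulus on a subset of volume $cJ^{-2d}$. Hence $d!\,J^{-d}K_J\,\mu\to\mu_{\rm eq}$ weakly.

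Take $J\sim\tau/h_\gamma$ with $\tau<1$, and let $f=w\sum_{|\alpha|\le J}f_\alpha x^\alpha$. Expanding $f/w$ in Legendre polynomials on a cube inside $\cX$ gives $\sum f_\alpha^2\le e^{CJ}\int f^2d\mu$. By \eqref{eq:stirling}, uniformly in $f$,
\[
\gamma\|f\|_\cH^2\le\gamma J!\sum f_\alpha^2\le o(1)\int f^2d\mu .
\]
So $\ell_\mu\ge(1-o(1))K_J$ by \eqref{eq:lev}. Every weak limit point of $h_\gamma^d\ell_\mu\,\mu$ therefore dominates $\tau^d\mu_{\rm eq}/d!$ for all $\tau<1$. Its mass is at most $1/d!$ by Lemma~\ref{lem:dim}(1), so it equals $\mu_{\rm eq}/d!$.

Apply this to $\bbQ$ and $\bbQ_t$. With $u=p/q-1$,
\[
h_\gamma^d\int(\ell_\bbQ-\ell_{\bbQ_t})\,d(\bbP-\bbQ)\to\frac1{d!}\int\Big(u-\frac u{1+tu}\Big)d\mu_{\rm eq}.
\]
The left side is bounded uniformly in $t$, since $\ell_{\bbQ_t}\le C\ell_\bbQ$. Integrating in $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
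Put $h=n^{-2/(4\beta+d)}$, $N=h^{-d}$, $\Delta=\|p-q\|_{L^2}$ and $\bbM=(\bbP+\bbQ)/2$. Then $\gamma=h^{2s}$ and, as $\beta\ge d/2$,
\begin{equation}\label{eq:scales}
\sqrt N/n=h^{2\beta},\qquad N/n\le h^\beta .
\end{equation}
Constants $c,C$ depend only on $\cX,\nu,b,\beta,R$, and $n$ is taken large.

\medskip\emph{The signal.} Let $\overline\bA$ be the Fourier multiplier $b\widehat\Psi+\gamma$ on $\cH$. Its quadratic form is $b\|\cdot\|_{L^2(\bbR^d)}^2+\gamma\|\cdot\|_\cH^2$, so $\bA_{\bbQ_t}\preceq\overline\bA$ for $t\in[0,1]$. Also $\langle k_x,\overline\bA^{-1}k_y\rangle=\Psi_\gamma(x-y)$, where $\widehat\Psi_\gamma=\widehat\Psi/(b\widehat\Psi+\gamma)$. This function is positive, and is at least $c$ for $|\xi|\le2/h$. Hence $\widehat\Psi_\gamma*\widehat\Psi_\gamma\ge cN$ for $|\xi|\le1/h$.

Let $f=(p-q)1_\cX$, and let the subscript ``low'' denote the projection onto frequencies $|\xi|\le1/h$. Lemma~\ref{lem:basic} gives
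\[
4\test^0_\gamma\ge\tr[(\overline\bA^{-1}\bD)^2]=\iint\Psi_\gamma(x-y)^2f(x)f(y)\,dx\,dy\ge cN\|f_{\rm low}\|_{L^2}^2 .
\]
Stein's extension operator \cite[Chapter VI]{stein} is bounded from $H^t(\cX)$ to $H^t(\bbR^d)$ for all integers $t\ge0$, and by interpolation for all real $t\geq0$. Let $g$ be the extension of $p-q$. Then
\[
\Delta^2=\int f_{\rm low}\,g+\int f\,(g-g_{\rm low})\le C\Delta\|f_{\rm low}\|_{L^2}+C\Delta h^\beta .
\]
If $\Delta\ge C_*h^\beta$ with $C_*$ large, it follows that
\begin{equation}\label{eq:signal}
\test^0_\gamma(\bbP,\bbQ)\ge cN\Delta^2 .
\end{equation}

\medskip\emph{The critical value.} We compare the randomly permuted pooled sample with an i.i.d.\ sample from $\bbM$; see \cite{HNW} for general comparisons of this kind. Its law has density
\[
4^n\binom{2n}{n}^{-1}P(I_1+\dots+I_{2n}=n)
\]
at $(z_1,\dots,z_{2n})$ with respect to $\bbM^{\otimes2n}$, where the $I_i$ are independent Bernoulli variables with means $p(z_i)/(p(z_i)+q(z_i))\in[c,1-c]$. The characteristic function of their sum is at most $e^{-cnt^2}$ in modulus on $[-\pi,\pi]$, so the probability is at most $C/\sqrt n$. Since $4^n/\binom{2n}n\le2\sqrt n$, the density is at most $C$.

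Apply Lemma~\ref{lem:moments} to the pair $(\bbM,\bbM)$, which has the same centring $a_n$ as $(\bbP,\bbQ)$. It shows that the permuted statistic exceeds $a_n+tNh^{2\beta}$ with probability at most $C/t$. If $\hat q_{1-\alpha}$ exceeds this value, then the conditional probability of the same event, given the data, exceeds $\alpha$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\hat q_{1-\alpha}\le a_n+C(\alpha\delta)^{-1}Nh^{2\beta}.
\]

\medskip\emph{Conclusion.} By \eqref{eq:signal} and Lemma~\ref{lem:moments}, with probability at least $1-\delta/2$,
\[
\test_\gamma(\bbP_n,\bbQ_n)\ge\test^0_\gamma(\bbP_n,\bbQ_n)\ge a_n+cN\Delta^2-C\delta^{-1}Nh^\beta(\Delta+h^\beta).
\]
For $C_*$ large enough, this exceeds the bound on $\hat q_{1-\alpha}$.
\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{lem:basic}
Let $\bbQ_t=\bbQ+t(\bbP-\bbQ)$.
\begin{enumerate}
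\item $\displaystyle2\test^0_\gamma=\int_0^1(1-t)\tr[(\bA_{\bbQ_t}^{-1}\bD)^2]\,dt=\int_0^1\!\int(\ell_\bbQ-\ell_{\bbQ_t})\,d(\bbP-\bbQ)\,dt$.
\item The map $\bA\mapsto\tr[(\bA^{-1}\bD)^2]$ is non-increasing on positive invertible operators. Both $\test_\gamma$ and $\test_\gamma^0$ are non-increasing in $\gamma$ and weakly continuous in $(\bbP,\bbQ)$, and $\test_\gamma^0\ge\rho^2/16$.
\item If $d\bbP=(1+u)d\bbQ$, then $2\test^0_\gamma\le\int\varphi(u)\ell_\bbQ\,d\bbQ$, and $2(\test_\gamma-\test_\gamma^0)$ increases to $\int u^2d\bbQ$ as $\gamma\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bA_{\bbQ_t}=\bA_\bbQ^{1/2}(\Id+t\bH)\bA_\bbQ^{1/2}$. So $\phi(t)=\tr\varphi(t\bH)$ satisfies $\phi(0)=\phi'(0)=0$,
\[
\phi'(t)=\tr[(\bA_\bbQ^{-1}-\bA_{\bbQ_t}^{-1})\bD],\qquad\phi''(t)=\tr[(\bA_{\bbQ_t}^{-1}\bD)^2].
\]
This gives (1).

If $0\preceq\bB\preceq\bB'$, then $\tr(\bB\bD\bB\bD)\le\tr(\bB'\bD\bB\bD)\le\tr(\bB'\bD\bB'\bD)$. The rest of (2) follows from (1), from $\gamma\Id\preceq\bA_{\bbQ_t}\preceq2\Id$, and from the weak continuity of $\mu\mapsto\m_\mu$ in $\cH$ and of $\mu\mapsto\bS_\mu$ in Hilbert--Schmidt norm.

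The first claim of (3) is an inequality of Berezin type \cite{berezin}. Let $(e_i)$ be an orthonormal eigenbasis of $\bH$, with eigenvalues $\lambda_i$, and let $f_i=\bA_\bbQ^{-1/2}e_i$. Then $\lambda_i=\int uf_i^2d\bbQ$, $\int f_i^2d\bbQ\le1$ and $\sum_if_i^2=\ell_\bbQ$. As $\varphi(0)=0$, Jensen's inequality gives $\varphi(\lambda_i)\le\int\varphi(u)f_i^2d\bbQ$, and we sum over $i$. Finally,
\[
2(\test_\gamma-\test_\gamma^0)=\sup_{f\in\cH}\Big\{\int(2uf-f^2)\,d\bbQ-\gamma\|f\|_\cH^2\Big\}.
\]
By density of $\cH$ in $L^2(\bbP+\bbQ)$, this increases to the supremum of $\int(2uf-f^2)d\bbQ$ over bounded Borel $f$, which is $\int u^2d\bbQ$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\bW$ be Hilbert--Schmidt with $\tr(\bW\bD)=\rho$. Suppose that $\bB=\bA_\bbQ^{1/2}\bW\bA_\bbQ^{1/2}$ satisfies $\|\bB\|_{\op}\le\eps$ and $\|\bB\|_{\HS}^2\le\eps$. Then $\test^0_\gamma\ge3\rho^2/(32\eps)$.
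\end{lemma}

\begin{proof}
With $e_i,\lambda_i$ as above, let $b_i=\langle e_i,\bB e_i\rangle$. Then $\sum\lambda_ib_i=\tr(\bB\bH)=\rho$, $|b_i|\le\eps$ and $\sum b_i^2\le\eps$. For $|y|\le1/2$,
\[
\sup_{\lambda>-1}\{\lambda y-\varphi(\lambda)\}=-y-\log(1-y)\le y^2 .
\]
Take $y=tb_i$ with $t=\rho/(4\eps)$, which is allowed because $\rho\le\sqrt2$. Summing gives $2\test_\gamma^0\ge t\rho-t^2\eps=3\rho^2/(16\eps)$.
\end{proof}

The next estimates are of a standard kind, and we include short proofs.

\begin{lemma}\label{lem:dim}
Let $\cX\subset\bbR^d$ and $\mu\in\cP(\cX)$.
\begin{enumerate}
\item For the Gaussian kernel, $\limsup_{\gamma\to0}h_\gamma^dN_\mu(\gamma)\le1/d!$.
\item For the Mat\'ern kernel and $a$-regular $\mu$, $N_\mu(\gamma)\le C\gamma^{-a/(a+2\nu)}$.
\item For the Mat\'ern kernel, if $\cX$ is a convex body on which $\mu$ has density at least $b^{-1}$, then $\sup_\cX\ell_\mu\le C\gamma^{-\theta}$, with $C$ depending only on $\cX,\nu,b$.
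\end{enumerate}
\end{lemma}

\begin{proof}
For an orthogonal projection $\Pi$ of rank $r$, the eigenvalues of $\bS_\mu$ beyond the $r$th sum to at most $\tr((\Id-\Pi)\bS_\mu)$. Hence
\begin{equation}\label{eq:rank}
N_\mu(\gamma)\le r+\gamma^{-1}\int\|(\Id-\Pi)k_x\|_\cH^2\,d\mu(x).
\end{equation}
For (1), take $\Pi_J$ with $J\sim t/h_\gamma$ and $t>1$. Use \eqref{eq:tail} and \eqref{eq:stirling}, and let $t\downarrow1$.

For (2), cover the support by $Ch^{-a}$ cubes of side $h=\gamma^{1/(a+2\nu)}$. Fix an integer $m>\nu$, and place in each cube a regular grid of $m^d$ nodes $z_j$, with tensor Lagrange weights $l_j(x)$. These weights are bounded and reproduce polynomials of degree less than $m$. So $|e^{i\xi\cdot x}-\sum_jl_j(x)e^{i\xi\cdot z_j}|\le C\min\{1,|h\xi|^m\}$ on the cube, and
\[
\Big\|k_x-\sum_jl_j(x)k_{z_j}\Big\|_\cH^2\le C\int\min\{1,|h\xi|^{2m}\}\,|\xi|^{-2\nu-d}d\xi\le Ch^{2\nu}.
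\]
Now apply \eqref{eq:rank} to the span of the $k_{z_j}$ over all cubes.

For (3), let $h=\gamma^{1/(2s)}$, $f\in\cH$, and let $g$ be the Stein extension of $f|_\cX$. By Fourier inversion and Cauchy--Schwarz,
\[
\|g\|_\infty^2\le C\int\frac{d\xi}{1+|h\xi|^{2s}}\int(1+|h\xi|^{2s})|\widehat g|^2d\xi\le Ch^{-d}\big(\|f\|_{L^2(\cX)}^2+\gamma\|f\|_\cH^2\big).
\]
The claim follows from \eqref{eq:lev}.
\end{proof}

\begin{lemma}\label{lem:moments}
Assume \textnormal{(A3)}, and let $\gamma,h,N,\Delta,\bbM$ be as in the proof of Theorem~\ref{thm:test}. Put $\widehat T=\test^0_\gamma(\bbP_n,\bbQ_n)$ and $a_n=(2n)^{-1}\int\ell_\bbM^2\,d\bbM$. For large $n$,
\[
\bbE\big|\widehat T-\test^0_\gamma(\bbP,\bbQ)-a_n\big|\le CNh^\beta(\Delta+h^\beta).
\]
If $\bbP=\bbQ$, the same bound holds with $\test_\gamma(\bbP_n,\bbQ_n)$ in place of $\widehat T$.
\end{lemma}

\begin{proof}
\emph{Preliminary bounds.} The operators $\bA_\bbP,\bA_\bbQ,\bA_\bbM$ are comparable within a factor $b^2$, and their leverage functions are at most $CN$ by Lemma~\ref{lem:dim}(3). The spectrum of $\Id+\bH$ lies in $[b^{-2},b^2]$, so Lemma~\ref{lem:basic}(3) gives
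\[
\|\bH\|_{\HS}^2\le C\test_\gamma^0\le CN\Delta^2 .
\]
Next, for $\bA,\bB\succeq c\bA_\bbM$ and Hilbert--Schmidt $\bG$,
\begin{equation}\label{eq:diag}
\int\langle k_x,\bA^{-1}\bG\bB^{-1}k_x\rangle^2d\bbM(x)\le CN\|\bA_\bbM^{-1/2}\bG\bA_\bbM^{-1/2}\|_{\HS}^2 .
\end{equation}
Indeed, the integrand is $\langle v_x,\mathbf Zv_x\rangle^2\le CN\|\mathbf Zv_x\|_\cH^2$, where $v_x=\bA_\bbM^{-1/2}k_x$ and $\mathbf Z=\bA_\bbM^{1/2}\bA^{-1}\bG\bB^{-1}\bA_\bbM^{1/2}$, and $\int v_x\otimes v_x\,d\bbM\preceq\Id$.

For $\mu\in\{\bbP,\bbQ\}$, write
\[
\bE_\mu=\bA_\mu^{-1/2}(\bS_{\mu_n}-\bS_\mu)\bA_\mu^{-1/2}=\frac1n\sum_{i=1}^n\Xi_i ,
\]
with $\Xi_i$ i.i.d., centred and self-adjoint. We have $\|\Xi_i\|_{\op}\le CN$ and $\bbE\Xi_i^2\preceq CN\bS_\mu\bA_\mu^{-1}$, where $\bS_\mu\bA_\mu^{-1}$ has norm in $[c,1]$ and trace at most $CN$. Expanding the powers, and using $|\tr(\Xi_1\Xi_2\Xi_1\Xi_2)|\le\tr(\Xi_1^2\Xi_2^2)$ and $N\le n$, gives
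\begin{equation}\label{eq:mom}
\bbE\tr\bE_\mu^2=\frac1n\int\ell_\mu^2d\mu+O\Big(\frac Nn\Big),\qquad|\bbE\tr\bE_\mu^3|+\bbE\tr\bE_\mu^4\le\frac{CN^3}{n^2}.
\end{equation}
The intrinsic Bernstein inequality \cite[Theorem 7.7.1]{tropp}, which passes to Hilbert spaces by finite-rank compression, states that
\[
P\Big(\Big\|\sum\Xi_i\Big\|_{\op}>t\Big)\le\frac{8\tr\mathbf V}{\|\mathbf V\|_{\op}}\exp\Big(-\frac{t^2/2}{\|\mathbf V\|_{\op}+Ut/3}\Big)
\]
if $\|\Xi_i\|_{\op}\le U$, $\sum\bbE\Xi_i^2\preceq\mathbf V$ and $t\ge\|\mathbf V\|_{\op}^{1/2}+U/3$. So $\|\bE_\bbP\|_{\op},\|\bE_\bbQ\|_{\op}\le1/4$ outside an event of probability at most $CNe^{-cn/N}$, where $n/N\ge n^{1/3}$. Every random quantity below is bounded by a constant times a power of $1/\gamma$, hence of $n$. That event therefore contributes $O(n^{-10})$ to each expectation, and we absorb this term.

\medskip\emph{The mean.} Let $\Gamma=\bE_\bbQ^2(\Id+\bE_\bbQ)^{-1}$, so that $(\Id+\bE_\bbQ)^{-1}=\Id-\bE_\bbQ+\Gamma$. Apply \eqref{eq:det} to $\widehat T$. By independence of the samples, the trace term has expectation
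\[
\bbE\tr[(\Id+\bE_\bbQ)^{-1}(\bH-\bE_\bbQ)]=\tr\bH+\bbE\tr[\Gamma(\Id+\bH)].
\]
Also $\bbE\log\det(\Id+\bE_\mu)=-\bbE\tr\varphi(\bE_\mu)$. Thus
\[
2\bbE\widehat T=2\test^0_\gamma+\bbE\tr\varphi(\bE_\bbP)-\bbE\tr\varphi(\bE_\bbQ)+\bbE\tr\Gamma+\bbE\tr(\Gamma\bH).
\]
By Cauchy--Schwarz and \eqref{eq:mom}, the last term is $O(N^2\Delta/n)$. For the others, use $\varphi(t)=t^2/2-t^3/3+O(t^4)$ and $t^2/(1+t)=t^2-t^3+O(t^4)$ on $|t|\le1/4$. This yields
\[
\bbE\widehat T=\test_\gamma^0+\frac1{4n}\Big(\int\ell_\bbP^2d\bbP+\int\ell_\bbQ^2d\bbQ\Big)+O\Big(\frac{N^2\Delta}n+\frac{N^3}{n^2}+\frac Nn\Big).
\]
The resolvent identity and \eqref{eq:diag} give $\|\ell_\mu-\ell_\bbM\|_{L^2(\bbM)}\le CN\Delta$. Hence $|\int\ell_\mu^2d\mu-\int\ell_\bbM^2d\bbM|\le CN^2\Delta$. By \eqref{eq:scales},
\[
|\bbE\widehat T-\test_\gamma^0-a_n|\le CNh^\beta(\Delta+h^\beta).
\]

\medskip\emph{The variance.} Fix one of the $2n$ observations, say $z$, and remove $n^{-1}k_z\otimes k_z$ from the covariance of its sample. Denote the resulting versions of $\bA_{\bbQ_n}$ and $\bA_{\bbP_n}$ by $\bA$ and $\bB$, and the corresponding statistic in \eqref{eq:det} by $T'$. Put $l_A=\langle k_z,\bA^{-1}k_z\rangle/n$ and $l_B=\langle k_z,\bB^{-1}k_z\rangle/n$. The rank-one update formulas give
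\[
2(\widehat T-T')=
\begin{cases}
\varphi(l_B)+\dfrac1n\langle k_z,\bA^{-1}(\bB-\bA)\bB^{-1}k_z\rangle&\text{if $z$ is drawn from }\bbP,\\[8pt]
\log(1+l_A)-\dfrac{l_A}{1+l_A}-\dfrac{\langle k_z,\bA^{-1}(\bB-\bA)\bA^{-1}k_z\rangle}{n(1+l_A)}&\text{if $z$ is drawn from }\bbQ.
\end{cases}
\]
The event $\{\bA\succeq\bA_\bbQ/2,\ \bB\succeq\bA_\bbP/2\}$ does not depend on $z$. For large $n$ it holds whenever $\|\bE_\bbP\|_{\op},\|\bE_\bbQ\|_{\op}\le1/4$. On it, the terms that involve only $l_A$ or $l_B$ are $O(N^2/n^2)$, and we can integrate the square of the remaining term over $z$ using \eqref{eq:diag}. Moreover,
\[
\|\bA_\bbM^{-1/2}(\bB-\bA)\bA_\bbM^{-1/2}\|_{\HS}\le C\big(\|\bH\|_{\HS}+\|\bE_\bbP\|_{\HS}+\|\bE_\bbQ\|_{\HS}+N/n\big),
\]
and the right side has mean square at most $C(N\Delta^2+N^2/n)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by the sum of $\bbE(\widehat T-T')^2$ over the observations. With \eqref{eq:scales},
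\[
\operatorname{Var}\widehat T\le C\Big(\frac{N^4}{n^3}+\frac{N^2\Delta^2}n+\frac{N^3}{n^2}\Big)\le CN^2h^{2\beta}(\Delta^2+h^{2\beta}).
\]
Together with the bound on the mean, this proves the first claim.

Finally, let $\bbP=\bbQ$. Outside the exceptional event, the mean term of the statistic is at most $\|\bA_\bbQ^{-1/2}(\m_{\bbP_n}-\m_{\bbQ_n})\|_\cH^2$. Its expectation is at most $CN/n\le CNh^{2\beta}$, which proves the second claim.
\end{proof}

\end{document}
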